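# Near-Tight Code Lengths for Binary Prototypes under a Relative Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary prototype classifiers replace Euclidean distances by Hamming distances. We ask how many bits are needed to preserve every nearest neighbor comparison on $\mathcal S^{d-1}$ with relative margin $\epsilon\le 1/10$, down to distance $1/\Delta$. Queries and prototypes may use different, arbitrary encoders, and only the order of the Hamming distances matters.

Let $L=\log(\epsilon^{-1}\log\Delta)$. When $d$ exceeds a large constant times $L$, the optimal length is
$$d\cdot\min\{\Delta^2/\epsilon,\ \log^3\Delta/\epsilon^2\}$$
up to a factor $L^{O(1)}$. The main contribution is the lower bound. It shows that once $\Delta\ge\epsilon^{-1/2}$, no choice of encoders saves more than this factor over a single encoder built from random features. We also give a version for randomized codes and one for codes fitted to a data set. For $\epsilon\le1/20$, $\epsilon^{-1/2}\le\Delta\le N$ and $\log N\gg L^2$, some $N$-point sets need $\epsilon^{-2}\log N\log^2\Delta/L^{O(1)}$ bits, which is again tight up to $L^{O(1)}$.

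## 1 Introduction

Nearest neighbor classification is expensive in memory and in time. Zhong et al. [21] reduce both costs by encoding a query as $\mathrm{sign}(Wx)$ and comparing it with binary prototypes that are learned as free parameters. They show that random hyperplanes preserve an additive margin $\mu$ with $O(\mu^{-2})$ bits, up to a logarithmic factor, and that the learned classifier is consistent. These results leave open how much can be saved by learning the encoder and freeing the prototypes.

We study this question for relative margins, the usual notion of accuracy in nearest neighbor search. The difficulty is that one Hamming distance has to serve all distances between $1/\Delta$ and $1$. Under the conditions in the abstract, and up to factors $L^{O(1)}$, our findings are as follows.

- **A threshold at $\Delta=\epsilon^{-1/2}$.** Below it, the optimal length on the whole sphere is $d\Delta^2/\epsilon$, attained with separate query and prototype encoders. Above it, one shared encoder is optimal.
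- **A cubic cost in the number of scales.** Above the threshold, the optimal length is $d\log^3\Delta/\epsilon^2$.
- **A limit for learned codes.** Some sets of $N$ points need $\epsilon^{-2}\log^3N$ bits at $\Delta=N$, even if every codeword is chosen after seeing the data. Real embeddings need only $O(\epsilon^{-2}\log N)$ coordinates.

These bounds do not come from counting. With an unrestricted decoder, $O(d\log(\Delta/\epsilon))$ bits suffice by rounding to a net. The excess is the cost of decoding by Hamming distance.

The proof has three steps. Because Hamming distances are integers, they must rise steeply near a query. Because they are bounded by the code length, this rise must flatten, so it is far from every low-degree polynomial in the squared distance. Away from the query, however, the Hamming distance is close to such a polynomial. A filter that annihilates polynomials then produces a large, nearly diagonal matrix whose rank is at most the code length.

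## 2 Related Work

**Binary embeddings.** Random hyperplane codes go back to Charikar [9]. The closest lower bounds are those of Yi, Caramanis and Price [20] for additive error $\mu$. They prove $\Omega(\mu^{-2}\log N)$ for oblivious schemes. Using Alon's rank bound [1], they lose only a factor $\log(1/\mu)$ for a data-dependent encoder. That result assumes one encoder and one link between the two distances, and its hard set has dimension proportional to $N$. We also finish with Alon's bound, but our link is unknown and may change from query to query. Bilyk and Lacey [5] treat additive error for hyperplanes in fixed dimension.

**Asymmetric and ordinal codes.** Neyshabur et al. [15] construct similarity problems for which two encoders need exponentially fewer bits than one. Lower bounds for one encoder therefore do not carry over to free prototypes. Our requirement is an asymmetric version of the ordinal relaxation of Alon et al. [2].

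**Relative error.** Kushilevitz, Ostrovsky and Rabani [12] use a separate binary sketch at each scale. Optimal bounds are known for real embeddings [13] and for sketches with unrestricted decoders [3, 11]. We know of no earlier matching bounds for a single Hamming distance.

**Techniques.** Our upper bounds combine known ingredients. Proposition 1 uses periodic random features [7, 17]. Proposition 2 uses Kashin representations [14, 18], a three-way orthogonal splitting familiar from work on Grothendieck's theorem [16], and deterministic bitstream multiplication [19]. The lower bound borrows the polynomial argument for few-distance sets (cf. [10]) and Campanato's iteration [8].

## 3 Problem Formulation

Throughout, $0<\epsilon\le1/10$, $\Delta\ge2$ and $0\le\delta\le1/2$. The symbol $\log$ has base 2, and $\log(1/0)=\infty$. Put
$$m=\log\Delta,\qquad K=m/\epsilon,\qquad L=\log K,\qquad k=\min\{\log(1/\delta),\,dm\}.$$
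Since $L>3$, absolute constants can be absorbed into powers of $L$.

A triple $(x,y,z)$ of points of $\mathcal S^{d-1}$ is *$(\epsilon,\Delta)$-decided* if
$$\|x-z\|\ge(1+\epsilon)\max\{\|x-y\|,1/\Delta\}.$$
For maps $f,g:\mathcal S^{d-1}\to\{\pm1\}^r$, write
$$H(x,y)=\rho_H(f(x),g(y))=\tfrac12\big(r-\langle f(x),g(y)\rangle\big).$$
The maps *respect* the triple if $H(x,y)<H(x,z)$.

**Definition 1.** An *$(\epsilon,\Delta,\delta)$-code* is a jointly measurable random pair $(f,g)$ that respects each decided triple with probability at least $1-\delta$. Let $r^*(d,\epsilon,\Delta,\delta)$ be the least length $r$ of such a code.

To see the connection with classification, encode $N$ labelled prototypes by $g$. Suppose that a query, its nearest prototype, and any prototype of another class always form a decided triple. Then the Hamming rule returns the Euclidean label with probability at least $1-N\delta$. Conversely, Definition 1 is exactly what is needed to classify every such two-prototype problem with probability $1-\delta$.

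## 4 Analysis of the Code Length

### 4.1 Two Constructions

**Proposition 1.** *There is an $(\epsilon,\Delta,\delta)$-code with $f=g$ and*
$$r=O\big(K^2\min\{\log(1/\delta),\ d\log(\Delta/\epsilon)\}\big).$$

**Proposition 2.** *For $0<\mu\le1$, there are maps $f,g$ of length $O(d/\mu)$ with $H(x,y)<H(x,z)$ whenever $\langle x,y\rangle\ge\langle x,z\rangle+\mu$. In particular, $r^*(d,\epsilon,\Delta,0)=O(d\Delta^2/\epsilon)$.*

### 4.2 The Lower Bound

**Theorem 1.** *There is an absolute constant $C$ such that, if $\min\{d,\log(1/\delta)\}\ge CL$, every $(\epsilon,\Delta,\delta)$-code satisfies*
$$r\ \ge\ \frac{k}{L^{C}}\,\min\Big\{\frac{\Delta^2}{\epsilon},\ \frac{\log^2\Delta}{\epsilon^2}\Big\}.\tag{1}$$

**Corollary 1 (Optimal length).** *Under the hypothesis of Theorem 1, the following hold up to factors $L^{O(1)}$:*
$$r^*(d,\epsilon,\Delta,0)\approx d\min\Big\{\frac{\Delta^2}{\epsilon},\frac{\log^3\Delta}{\epsilon^2}\Big\},\qquad r^*(d,\epsilon,\Delta,\delta)\approx\frac{k\log^2\Delta}{\epsilon^2}\quad\text{if }\Delta\ge\epsilon^{-1/2}.$$

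In the next two statements, $C'$ is a large absolute constant.

**Corollary 2 (Learned codes).** *Let $\epsilon\le1/20$, $\epsilon^{-1/2}\le\Delta\le N$ and $\log N\ge C'L^2$. There is a set of at most $N$ unit vectors, in dimension $O(\log N)$, on which any two maps respecting all decided triples have*
$$r\ge\epsilon^{-2}\log N\log^2\Delta\,/\,L^{O(1)}.$$
*For every set of $N$ unit vectors, $O(\epsilon^{-2}\log N\log^2\Delta)$ bits suffice.*

**Corollary 3 (Additive margins).** *Let $\mu\le1/32$ and $d\ge C'\log(1/\mu)$. If measurable maps $f,g$ satisfy $H(x,y)<H(x,z)$ whenever $\|x-z\|\ge\|x-y\|+\mu$, then $r\ge d\mu^{-4/3}/\log^{O(1)}(1/\mu)$.*

Together with Proposition 2, this shows that an additive margin in distance is polynomially more expensive than one in inner product.

### 4.3 Steps of the Proof

Suppose that (1) fails, with $C$ sufficiently large. The constants $C_1,C_2$ below do not depend on $C$. Define
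$$n=\min\{d-2,\lfloor\log(1/\delta)\rfloor\},\quad T=\Big\lfloor\frac n{128L}\Big\rfloor,\quad \Lambda=\frac T{12\epsilon},\quad j=\lceil10^4L\rceil .$$
Since $k\le2nm$ and $T\ge n/(256L)$, the failure of (1) gives
$$r\le K^2\log(1/\delta),\qquad r<\frac{nK^3}{L^{C}}\le K^3\min\{T,\Lambda\},\qquad r\le \frac{m\Lambda\Delta^2}{L^{C/2}}.\tag{2}$$
Lemmata 1–5 are stated under these assumptions.

**Grid and scales.** Restrict the code to the unit sphere of $\mathbb R^{n+2}$. Put
$$u(x,y)=1-\langle x,y\rangle=\tfrac12\|x-y\|^2,\qquad q=(1+\epsilon)^2,\qquad v_0=1/(2\Delta^2).$$
A triple is decided exactly when $u(x,z)\ge q\max\{u(x,y),v_0\}$.

The *grid* consists of the numbers $v_l=q^lv_0\le1$ with $l\ge0$. It has at most $2K$ elements. For $v\in[v_0,1]$, let $\underline v$ be the largest grid value not exceeding $v$.

Let $U_i=64^iv_0$ and $M=\lfloor(2m+1)/6\rfloor$, so that $1/64<U_M\le1$. The *scales* are $i=1,\dots,M-1$. Scale $i$ has the *window* $I_i=[U_i/16,16U_i]$.

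**Profiles.** A *frame* is an orthonormal pair $(x,e)$. Set
$$x^{v}=(1-v)x+\sqrt{2v-v^2}\,e.$$
For two frames $(x,e)$ and $(\tilde x,e)$,
$$u(x,\tilde x^{v})=u(x,\tilde x)+v-v\,u(x,\tilde x).\tag{3}$$
The *profile* of a frame is the step function $h(v)=H(x,x^{\underline v})$ on $[v_0,1]$. Let $\phi_x(v)$ be the mean of $H(x,y)$ over uniform $y$ with $u(x,y)=v$.

In Lemmata 1–3, probabilities refer to the code and an independent uniform frame.

**Lemma 1 (Monotonicity).** *With probability at least $0.9$, $h$ is nondecreasing and $h(v_{l-1})\le\phi_x(v_l)\le h(v_{l+1})$ at every interior grid value.*

**Lemma 2 (Integrality).** *With probability at least $0.9$, $h(5v_0)-h(v_0)\ge\Lambda$. In particular, $\Lambda\le r$.*

**Lemma 3 (Smoothness of means).** *With probability at least $0.9$, for each scale $i$ there is a polynomial of degree at most $j$ that is within $\epsilon\Lambda/m$ of $\phi_x$ at all grid values in $I_i$.*

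Call a frame *good* for the realized code if all three conclusions hold. This has probability more than $1/2$. Define
$$\Omega_i=h(U_{i+1})-h(U_{i-1}),\qquad D_i=\inf_{\deg P\le j}\ \sup_{v\in[v_0,U_i]}|h(v)-P(v)|.$$

**Lemma 4 (Distant prototypes).** *For a good frame and a scale $i$, there is a polynomial $P$ of degree at most $j$ with the following property. Let $u\in[U_i/4,4U_i]$ and $u/q\le u(x,y)\le u$. Suppose the code respects all decided triples with query $x$ and prototypes among $y$ and the $x^{v_l}$. Then*
$$|H(x,y)-P(u)|\le14\,\epsilon j^2(\Omega_i+\Lambda/m).$$

**Lemma 5 (Selection of scales).** *Every good frame has a nonempty set $J_x$ of at least $m/(300L^2)$ scales such that*
$$\Omega_i+\Lambda/m\le L^{C_1}D_{i'}/m\qquad\text{for all }i,i'\in J_x.$$

## 5 Conclusion

For $d\ge CL$, we have determined up to $L^{O(1)}$ how many bits a Hamming distance needs to preserve all Euclidean comparisons on the sphere with a relative margin. The bounds concern preserving comparisons. A classifier trained for one labelling may use fewer bits, because it need not preserve the geometry.

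Two questions remain. Our bounds do not match when both $\Delta\ll\epsilon^{-1/2}$ and $\log(1/\delta)\ll d$. For additive margins, the exponent of $1/\mu$ lies between the $4/3$ of Corollary 3 and the $2$ of random hyperplanes.

# Appendix

## A Proofs

Five auxiliary lemmata are needed. The first is proved in Section A.10, and the others are published results.

**Lemma 6 (Rounding to a net).** *The sphere has an $\epsilon/(10\Delta)$-net of size at most $(30\Delta/\epsilon)^d$. Maps on this net that respect all $(\epsilon/2,\Delta)$-decided triples extend to an $(\epsilon,\Delta,0)$-code of the same length.*

**Lemma 7 (Perturbed identity matrices. Theorem 9.3 in [1]).** *Let a real $N\times N$ matrix have unit diagonal and off-diagonal entries of absolute value at most $\zeta$, where $N^{-1/2}\le\zeta<1/2$. Its rank is at least $c\log N/(\zeta^2\log(1/\zeta))$, for an absolute $c>0$.*

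**Lemma 8 (Markov's polynomial inequality [6]).** *If $\deg P\le j$ and $|P|\le S$ on an interval of length $\lambda$, then $|P'|\le2j^2S/\lambda$ there.*

**Lemma 9 (Funk–Hecke and Laplace formulas. Chapter 2 in [4]).** *On $\mathcal S^n$, the operator that averages a function over $\{y:\langle x,y\rangle=t\}$ multiplies spherical harmonics of degree $\nu$ by $G_\nu(t)$. Here $G_\nu$ is a polynomial of degree $\nu$, and*
$$G_\nu(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,Z\big)^\nu,$$
*where $Z$ is a coordinate of a uniform point of $\mathcal S^{n-1}$.*

**Lemma 10 (Kashin's theorem; see [18]).** *There is an absolute $\kappa$ such that, with probability more than $1/2$, a uniformly random $2d$-dimensional subspace of $\mathbb R^{3d}$ satisfies $\sqrt{3d}\,\|z\|_2\le\kappa\|z\|_1$ for all its elements $z$.*

We also fix $Q=\lceil2^{n/16}\rceil\le2^{n/15}$ unit vectors $\xi_1,\dots,\xi_Q\in\mathbb R^n$ with $|\langle\xi_a,\xi_b\rangle|\le1/2$ for $a\ne b$. They exist because two normalized random sign vectors violate this bound with probability at most $2e^{-n/8}$.

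### A.1 Proof of Proposition 1

*Proof.* Use independent bits $\mathrm{sign}\cos(\omega\langle w,x\rangle+\vartheta)$. Here $w$ is standard Gaussian, $\vartheta$ is uniform on $[0,2\pi)$, and $\ln\omega$ is uniform on $[\ln\frac14,\ln(4\Delta)]$.

Two points with phase difference $\alpha$ receive different bits with probability
$$\frac{\mathrm{dist}(\alpha,2\pi\mathbb Z)}{\pi}=\frac4{\pi^2}\sum_{\nu=1,3,5,\dots}\frac{1-\cos\nu\alpha}{\nu^2}.$$
Given $\omega$, points at distance $t$ therefore disagree with probability $\Psi(\omega t)$, where
$$\Psi(s)=\frac4{\pi^2}\sum_{\nu=1,3,5,\dots}\frac{1-e^{-\nu^2s^2/2}}{\nu^2}.$$
The function $\Psi$ is increasing, and $\frac12(1-e^{-s^2/2})\le\Psi(s)\le s/\pi$. Hence $F(t)=\mathbb E\,\Psi(\omega t)$ is increasing. For $1/\Delta\le t\le2$,
$$tF'(t)=\frac{\Psi(4\Delta t)-\Psi(t/4)}{\ln(16\Delta)}\ge\frac1{3\ln(16\Delta)}.$$
In a decided triple, the two disagreement probabilities thus differ by $\Omega(1/K)$. By Hoeffding's inequality, $r=O(K^2\log(1/\delta))$ suffices.

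For the other term in the minimum, apply this construction with $\epsilon/2$ to the net of Lemma 6. Take a union bound over its triples, fix a successful outcome, and extend it. □

### A.2 Proof of Proposition 2

*Proof.* Take a random orthogonal decomposition $\mathbb R^{3d}=V_0\oplus V_1\oplus V_2$ into $d$-dimensional subspaces. With positive probability, the inequality of Lemma 10 holds on both $V_1^\perp$ and $V_2^\perp$. Identify $\mathbb R^d$ with $V_0$. For a unit vector $x$ and $a\in\{1,2\}$, duality gives
$$\min_{w\in V_a}\|x+w\|_\infty=\max\{\langle x,z\rangle:z\in V_a^\perp,\ \|z\|_1\le1\}\le\kappa/\sqrt{3d}.$$
Add to each query its least-norm minimizer in $V_1$, and to each prototype its least-norm minimizer in $V_2$. After rescaling, we have $s(x),t(y)\in[-1,1]^{3d}$ with
$$\langle s(x),t(y)\rangle=3d\kappa^{-2}\langle x,y\rangle.$$

Encode each coordinate by $B$ signs. For a query coordinate $s$, use $b=\lfloor B(1+s)/2\rfloor$ plus signs followed by minus signs. For a prototype coordinate $t$, let $S_l$ be the integer in $(lt-1,lt+1]$ with the parity of $l$. The differences $S_l-S_{l-1}$, $l=1,\dots,B$, are signs, and we use them as the code.

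The two strings have inner product $2S_b-S_B$, which is within $5$ of $Bst$. Therefore
$$\big|\langle f(x),g(y)\rangle-3dB\kappa^{-2}\langle x,y\rangle\big|\le15d,$$
and any $B>10\kappa^2/\mu$ works. Finally, a decided triple has $\langle x,y\rangle-\langle x,z\rangle\ge\epsilon/\Delta^2$. □

### A.3 Proof of Theorem 1

*Proof.* We derive a contradiction in the setting of Section 4.3. Let
$$p=\min\big\{\lceil m/(300L^2)\rceil,\ \lfloor\log(1/\delta)/n\rfloor\big\}.$$
Then $\delta\le2^{-np}$ and $np\ge k/(600L^2)$. By Lemma 5, $1\le p\le M-1$.

*A tree of queries.* Let $J$ be a uniformly random set of $p$ scales. For $a\in[Q]^J$, put
$$z_a=\sum_{i\in J}\sqrt{U_i}\,\xi_{a_i},\qquad x_a=\big(z_a,\sqrt{1-\|z_a\|^2},0\big),\qquad e=(0,\dots,0,1).$$
We have $\|z_a\|\le1/7$. If $i$ is the largest scale at which $a$ and $b$ differ, summing a geometric series gives $\frac34\sqrt{U_i}\le\|z_a-z_b\|\le2\sqrt{U_i}$. Lifting to the sphere multiplies squared distances by a factor between $1$ and $49/48$. Thus
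$$U_i/4\le u(x_a,x_b)\le3U_i.\tag{4}$$

Apply an independent uniform rotation to all the $x_a$ and to $e$. Each $(x_a,e)$ is now a uniform frame, independent of $J$ and of the code. Let $Y$ consist of all points $x_b^{v_l}$, so $|Y|\le2KQ^p$. Call $a$ *usable* if its frame is good, $J\subseteq J_{x_a}$, and the code respects every decided triple with query $x_a$ and prototypes in $Y$. This has probability at least
$$\tfrac12M^{-p}-4K^2Q^{2p}\delta\ \ge\ \tfrac14M^{-p},$$
because $M\le K$, $Q^{2p}\delta\le2^{-13np/15}$ and $n\ge CL-2$. Fix an outcome with at least $\frac14(Q/M)^p\ge2^{np/32}$ usable indices.

*Filters.* Let $i_0=\min J$. For usable $a$, write $h_a$ for its profile and $D(a)$ for its value of $D_{i_0}$. Lemma 5 gives $D(a)>0$.

By compactness, there is a finite subset of $[v_0,U_{i_0}]$ on which no polynomial of degree at most $j$ is within $D(a)/2$ of $h_a$. By duality, there is a signed measure $\sigma_a$ on that subset, of total variation one, that annihilates these polynomials and has $\int h_a\,d\sigma_a\ge D(a)/2$.

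*A nearly diagonal matrix.* For usable $a,b$, define
$$A_{ab}=\int H\big(x_a,x_b^{\underline v}\big)\,d\sigma_b(v)=-\tfrac12\Big\langle f(x_a),\int g\big(x_b^{\underline v}\big)\,d\sigma_b(v)\Big\rangle.$$
This matrix has rank at most $r$, and $A_{aa}\ge D(a)/2$.

Let $a\ne b$, and take $i$ as in (4). For $v\in[v_0,U_{i_0}]$, put $\tilde u(v)=u(x_a,x_b^v)$. By (3) and (4), $\tilde u$ is affine, takes values in $[U_i/4,4U_i]$, and satisfies
$$\tilde u(v)/q\le u\big(x_a,x_b^{\underline v}\big)\le\tilde u(v).$$
Let $P$ be the polynomial of Lemma 4 for the frame $(x_a,e)$ and scale $i$. The measure $\sigma_b$ annihilates $P\circ\tilde u$. Lemmata 4 and 5 therefore give
$$|A_{ab}|\le14\,\epsilon j^2L^{C_1}D(a)/m.$$
After dividing each row by its diagonal entry, all off-diagonal entries have absolute value at most $\zeta=L^{C_2}/K$, for an absolute $C_2\geq1$.

If $\zeta\ge1/2$, then $K\le2L^{C_2}$, and (2) gives $r<8nL^{3C_2-C}<\Lambda$. This contradicts Lemma 2. Otherwise Lemma 7 applies, since $2^{np/32}\ge K^2$. It gives
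$$r\ \ge\ \frac{c\,np\,K^2}{32L^{2C_2+1}}\ \ge\ \frac{kK^2}{L^C},$$
which contradicts the failure of (1). □

### A.4 Proofs of Corollaries 1–3

*Proof of Corollary 1.* Combine Theorem 1 with Propositions 1 and 2, using $\log(\Delta/\epsilon)\le2mL$. For the second formula, note that $\Delta^2/\log^2\Delta$ is increasing for $\Delta\ge3$. Hence
$$\Delta^2/\epsilon\ge K^2/L^2\qquad\text{when }\Delta\ge\epsilon^{-1/2}.\tag{5}$$
□

*Proof of Corollary 2.* The upper bound is Proposition 1 with $\delta=1/(2N^3)$. For the lower bound, let
$$\Delta'=\min\{\Delta,N^{1/(10CL)}\},\qquad d'=\lfloor\log N/(5\log\Delta')\rfloor.$$
For large $C'$, we have $\Delta'\ge\epsilon^{-1/2}$, $d'\ge CL$ and $\log\Delta'\ge m/(10CL)$.

Take the net of Lemma 6 with parameters $(2\epsilon,\Delta')$ in dimension $d'$. Its size is at most $(15\Delta'/\epsilon)^{d'}\le(\Delta')^{5d'}\le N$. Every $(\epsilon,\Delta')$-decided triple is $(\epsilon,\Delta)$-decided, so the given maps extend to a $(2\epsilon,\Delta',0)$-code. Theorem 1 and (5) give
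$$r\ge d'\log^3\Delta'/(\epsilon^2L^{O(1)}).$$
Since $d'\log\Delta'\ge\frac1{10}\log N$, the claim follows. □

*Proof of Corollary 3.* Take $\epsilon=\mu^{2/3}$ and $\Delta=\mu^{-1/3}$. A decided triple has distance gap at least $\epsilon/\Delta=\mu$. The maps thus form an $(\epsilon,\Delta,0)$-code, and Theorem 1 applies. □

### A.5 Proof of Lemma 1

*Proof.* Fix the frame. Each triple $(x,x^{v_l},x^{v_{l+1}})$ is decided, so monotonicity fails with probability at most $2K\delta$.

Given the code, let $\pi$ be the fraction of points $y$ with $u(x,y)=v_l$ for which $H(x,y)\le h(v_{l-1})$. Then $\mathbb E\pi\le\delta$, so $\pi\le1/(r+1)$ except with probability $(r+1)\delta$. Since $H$ is an integer in $[0,r]$, in that case
$$\phi_x(v_l)\ge h(v_{l-1})+1-(r+1)\pi\ge h(v_{l-1}).$$
The upper bound is symmetric. The total failure probability is at most $2K\delta+4K(r+1)\delta$. This is below $0.1$ by (2) and $\delta\le K^{-C}$. □

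### A.6 Proof of Lemma 2

*Proof.* Fix $l$ with $v_l\le2v_0$, so that $v_{l+4}\le5v_0<1$. Call a frame *flat* if $h(v_{l+4})-h(v_l)\le T$. Let $s=(q-1)v_l/(1-v_l)$. Consider a uniform rotation of the points
$$x_a=\big(\sqrt{2s}\,\xi_a,\sqrt{1-2s},0\big)\quad(a\in[Q]),\qquad e=(0,\dots,0,1).$$
For $a\ne b$ we have $u(x_a,x_b)\in[s,3s]$. By (3), $u(x_a,x_b^{v_l})\in[v_{l+1},v_{l+3}]$. Except with probability $2Q^2\delta$, the profiles therefore satisfy
$$h_a(v_l)<H(x_a,x_b^{v_l})<h_a(v_{l+4})\qquad\text{for all }a\ne b.$$

On this event, associate with each flat frame $(x_a,e)$ the polynomial
$$R_a(z)=\prod_{t=1}^T\Big(\tfrac12\big(r-\langle f(x_a),z\rangle\big)-h_a(v_l)-t\Big),\qquad z\in\mathbb R^r.$$
It vanishes at $g(x_b^{v_l})$ for $b\ne a$, but not for $b=a$. These polynomials are linearly independent and have degree $T$. By (2), their number is at most
$$\binom{r+T}{T}\le\big(3(K^3+1)\big)^T\le2^{4LT}\le2^{n/32}.$$
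Each $(x_a,e)$ is uniform. A uniform frame is therefore flat with probability at most $2^{-n/32}+2Q^2\delta$.

Apply this to $l=0,4,8,\dots$ with $v_l\le2v_0$. There are at least $1/(12\epsilon)$ and at most $2K$ such indices. With probability at least $0.9$, the frame is flat at none of them and $h$ is nondecreasing. Summing the increments proves the claim. □

### A.7 Proof of Lemma 3

*Proof.* Fix the code and a scale $i$. Let $\rho^2=16U_i\le1/4$. For a uniform unit vector $w$, the section
$$\Sigma_w=\{x:\|x\|=1,\ \langle x,w\rangle=\sqrt{1-\rho^2}\}$$
is a copy of $\rho\,\mathcal S^n$. Given $v\in I_i$, choose $x$ uniformly in $\Sigma_w$, and then $y$ uniformly in $\Sigma_w$ subject to $u(x,y)=v$. The law of $(x,y)$ is rotation invariant. Hence $x$ is uniform and $\mathbb E[H(x,y)\mid x]=\phi_x(v)$.

After $\Sigma_w$ is identified with $\mathcal S^n$, the two points have inner product $t=1-v/\rho^2\in[0,255/256]$. In Lemma 9,
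$$\big|t+\mathrm i\sqrt{1-t^2}Z\big|^2=1-(1-t^2)(1-Z^2),\qquad \mathbb P[Z^2>1/2]\le2e^{-n/4}.$$
For every $\nu>j$, it follows that
$$|G_\nu(t)|\le e^{-j/1024}+2e^{-n/4}\le K^{-8}.$$

Expand $g=\sum_\nu g_\nu$ in spherical harmonics on $\Sigma_w$. By orthogonality, $\mathbb E[g(y)\mid w,x]$ differs from $\sum_{\nu\le j}G_\nu(t)g_\nu(x)$ by at most $\sqrt r\,K^{-8}$ in $L^2(\Sigma_w)$. Define
$$P_{x,i}(v)=\frac r2-\frac12\sum_{\nu\le j}G_\nu(1-v/\rho^2)\,\mathbb E\big[\langle f(x),g_\nu(x)\rangle\,\big|\,x\big],$$
where the expectation is over $w$. This is a polynomial in $v$ of degree at most $j$. Since $\|f(x)\|=\sqrt r$,
$$\mathbb E_x|\phi_x(v)-P_{x,i}(v)|\le rK^{-8}.$$
The error thus exceeds $rK^{-4}$ with probability at most $K^{-4}$. By (2), $rK^{-4}\le\epsilon\Lambda/m$. Each grid value lies in at most two windows, so a union bound over at most $4K$ events finishes the proof. □

### A.8 Proof of Lemma 4

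*Proof.* Let $v_l=\underline u$. Then $v_{l-1}\le u(x,y)\le v_{l+1}$ and $v_{l\pm3}\in I_i$. The hypothesis and Lemma 1 give
$$\phi_x(v_{l-3})\le h(v_{l-2})<H(x,y)<h(v_{l+2})\le\phi_x(v_{l+3}).\tag{6}$$
Lemma 1 also places $\phi_x$ between $h(U_{i-1})$ and $h(U_{i+1})$ at every grid value in $I_i$. If $\epsilon j^2>1/10$, the constant polynomial $h(U_{i-1})$ therefore suffices.

Otherwise take $P$ from Lemma 3. Put $\gamma=\epsilon\Lambda/m$ and $S=\sup_{I_i}|P-h(U_{i-1})|$. Lemma 8 gives $|P'|\le2j^2S/(15U_i)$ on $I_i$. Every point of $I_i$ is within $34\epsilon U_i$ of a grid value in $I_i$. Hence
$$S\le\Omega_i+\gamma+5\epsilon j^2S,$$
and so $S\le2(\Omega_i+\gamma)$. Since $|v_{l\pm3}-u|\le46\epsilon U_i$, inequality (6) yields
$$|H(x,y)-P(u)|\le\gamma+13\,\epsilon j^2(\Omega_i+\gamma)\le14\,\epsilon j^2(\Omega_i+\Lambda/m).\qquad\square$$

### A.9 Proof of Lemma 5

*Proof.* Let $\psi=h-h(v_0)$. This function is nondecreasing, takes values in $[0,r]$, and has $\psi(5v_0)\ge\Lambda$. For $i\ge1$, the interval $[v_0,U_i]$ has length at least $U_i/2$.

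*Case 1: $m\ge300L^2$.* Let $\ell=\lfloor(M-1)/(8L)\rfloor$, so $\ell\ge m/(30L)\ge10L$. The range from $1$ to $M$ contains at least $3L$ consecutive blocks of $2\ell$ steps. Since $r\le2^{3L}\Lambda$, the value $\psi(U_i)$ cannot more than double across every block. Hence some $a\ge1$ with $a+2\ell\le M$ satisfies
$$\psi(U_{a+2\ell})\le2A,\qquad\text{where }A=\psi(U_a)\ge\Lambda.$$

Suppose a polynomial $P$ of degree at most $j$ were within $A/4$ of $\psi$ on $[v_0,U_{a+\ell}]$. Then $|P|\le3A$ there, and Lemma 8 would give
$$A/2\le P(U_a)-P(v_0)\le12j^2\,64^{-\ell}A.$$
This is false because $\ell\ge10L$. Thus $D_{i'}\ge A/4$ for every scale $i'\ge a+\ell$.

The numbers $\Omega_i$ with $a+\ell\le i<a+2\ell$ sum to at most $2A$. At least $\ell/2$ of them are at most $4A/\ell$. Let $J_x$ be the set of these indices. For $i,i'\in J_x$,
$$\Omega_i+\Lambda/m\le121LA/m\le484LD_{i'}/m.$$

*Case 2: $m<300L^2$.* From $\Lambda\le r$ and (2), we get $\Delta^2\ge L^{C/2}/m$, so $M\ge2$. Let $s$ be the least integer with $\theta:=64^{-s}\le1/(16j^4)$. Put $\eta=2^{-17}\theta/M$. The numbers $m$, $s$, $1/\theta$ and $1/\eta$ are bounded by powers of $L$ that do not depend on $C$.

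It suffices to find one scale with $D_i\ge\eta\,\psi(U_{i+1})$. For that scale,
$$\Omega_i+\Lambda/m\le2\psi(U_{i+1})\le2D_i/\eta,$$
so we may take $J_x=\{i\}$.

Suppose there is no such scale. Let $B=\max_{1\le i\le M}\psi(U_i)/U_i$. Let $E_iU_i$ be the uniform distance of $\psi$ from the affine functions on $[v_0,U_i]$. For each scale $i$, some polynomial $P$ of degree at most $j$ is within $64\eta BU_i$ of $\psi$ on this interval. Subtract the best affine approximation of $\psi$ and apply Lemma 8 twice. This gives
$$|P''|\le16j^4(E_i+64\eta B)/U_i.$$
For $i>s$, compare $\psi$ on $[v_0,\theta U_i]$ with the tangent of $P$ at $v_0$. We obtain
$$E_{i-s}\le8j^4\theta(E_i+64\eta B)+64\eta B/\theta\le\tfrac12E_i+128\eta B/\theta.$$
The remaining scales, those with $i\ge M-s$, have $E_i\le r/U_i\le64r/\theta$. Summing and rearranging,
$$\sum_{i=1}^{M-1}E_i\le128sr/\theta+256M\eta B/\theta.\tag{7}$$

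Let $\beta_i=\psi(U_i)/(U_i-v_0)$ be the slope of the chord over $[v_0,U_i]$. The function $\psi$ is within $2E_iU_i$ of this chord. Evaluating at $U_{i-1}$ gives $|\beta_{i-1}-\beta_i|\le256E_i$ for $2\le i\le M-1$. Also $\beta_{M-1},\beta_M\le2^{13}r$. By (7) and the choice of $\eta$,
$$B\le\max_i\beta_i\le2^{13}r+2^{15}sr/\theta+B/2.$$
Hence $B\le2^{17}sr/\theta$. Using (2),
$$\Lambda\le\psi(U_1)\le\frac{32B}{\Delta^2}\le\frac{2^{22}sm}{\theta L^{C/2}}\,\Lambda<\Lambda$$
for large $C$. This is a contradiction. □

### A.10 Proof of Lemma 6

*Proof.* The size bound is the standard volume estimate. Extend the maps by rounding each point to its nearest net point, breaking ties in a fixed order.

Take an $(\epsilon,\Delta)$-decided triple, and let $t=\max\{\|x-y\|,1/\Delta\}$. Rounding changes each distance by at most $\epsilon t/5$. Since
$$\frac{1+4\epsilon/5}{1+\epsilon/5}\ge1+\frac\epsilon2,$$
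the rounded triple is $(\epsilon/2,\Delta)$-decided, and so it is respected. □
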